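\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\One}{(1-SPNI)}
\newcommand{\Two}{(2-SPNI)}
\newcommand{\tl}{\tilde l}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Tree}{\mathcal{T}}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{Shortest path interdiction on planar acyclic networks:\\ a square root for one player, but not for two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we determine, up to polylogarithmic factors in the exponent and assuming the Exponential Time Hypothesis (ETH), how the complexity of shortest path interdiction on planar acyclic networks depends on the budget \(B\). For one player, \(m\) arcs, positive integer costs and nonnegative integer lengths below \(L\), we give an exact algorithm with running time \((mL)^{\Oh(\sqrt B\log^4B)}\). Under ETH, the exponent cannot be \(o(\sqrt B)\), even for unit lengths and costs. For two players, it cannot be \(o(B/\log B)\), so that enumerating all strategies is nearly optimal. The one player lower bound also holds on undirected planar graphs, where we show that the \(k\) most vital edges problem is W[1]-hard with respect to \(k\). This answers the edge version of a question of Kolman.
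\end{abstract}

\end{frontmatter}

\section{Introduction}

In the shortest path network interdiction problem \One, an interdictor spends a budget \(B\) on deleting arcs so that the distance from a source to a sink becomes as large as possible. With unit costs it is known as the \(k\) most vital arcs problem, and its decision version as the length-bounded cut problem. It is \(\mathcal{NP}\)-hard, cf. \cite{ball,barnoy}. \cite{busam} introduced the problem \Two, in which a single strategy has to delay two players with different length functions. They solve it in pseudopolynomial time on two-terminal series-parallel graphs and ask for algorithms on more general graph classes. Series-parallel networks are planar and acyclic, and in this article we keep only these two properties.

A small budget permits the enumeration of all strategies in time \(m^{B+\Oh(1)}\). For unit lengths and costs, \cite{golovach} show that \One\ is W[1]-hard with respect to \(B\) on general graphs, and that it is fixed-parameter tractable when the target distance is a second parameter. Further parameters are studied in \cite{dvorak,bazgan,bentert}. On planar networks the problem stays \(\mathcal{NP}\)-hard, cf. \cite{pan}, even if they are undirected or acyclic, cf. \cite{fluschnik}. \cite{kolman} proves that the unit length problem on planar graphs is fixed-parameter tractable with respect to the target distance. He asks whether it is also fixed-parameter tractable with respect to the number of deleted edges or vertices.

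Many planar problems with \(k\) solution elements can be solved in time \(n^{\Oh(\sqrt k)}\). \cite{marxpil} obtain such bounds by guessing a separator that consists of \(\Oh(\sqrt k)\) shortest paths, each specified by its two ends. For interdiction, the relevant paths are shortest only \emph{after} the unknown arcs have been deleted. The restoration lemma of \cite{afek} and its refinement by \cite{bodwin} describe such paths in undirected graphs, but they need about \(k\) pieces of data for a single path, which is as expensive as guessing the strategy. We are not aware of an earlier algorithm for planar acyclic networks whose exponent is sublinear in the budget.

\paragraph{Our contribution}
Let all lengths be nonnegative integers below \(L\), and let all costs be positive integers. We prove the following bounds for planar acyclic networks. The lower bounds assume ETH, hold for unit costs, and allow an additional computable factor \(g(B)\).
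\begin{center}
\begin{tabular}{lll}
 & achievable & impossible\\ \hline
one player & \((mL)^{\Oh(\sqrt B\log^4B)}\) & \((mL)^{o(\sqrt B)}\)\\
two players & \(m^{B+\Oh(1)}\) (enumeration) & \((mL)^{o(B/\log B)}\)
\end{tabular}
\end{center}
The main result is the algorithm for one player. It rests on a restoration theorem for many paths at once (Theorem~\ref{thm:restoration}). For a planar acyclic network we compute \(m^{\Oh(\log k)}\) paths in advance. Whichever \(k\) arcs are deleted, every family of vertex-disjoint shortest paths has only \(\Oh(k\log k)\) members that are not concatenations of \(\Oh(\log k)\) of these paths.

The lower bounds come from letting a planar grid simulate many players on the series-parallel chains of \cite{busam}. For one player, the construction also applies to undirected planar graphs and shows W[1]-hardness with respect to \(B\). The edge version of Kolman's question thus has a negative answer unless \(\mathrm{FPT}=\mathrm{W}[1]\). Our algorithm needs acyclicity and does not cover undirected graphs.

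Section~\ref{sec:problem} fixes the notation, Section~\ref{sec:complexity} contains the lower bounds, and Section~\ref{sec:method} develops the algorithm. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries and problem formulation}\label{sec:problem}

Let \(G=(V,A)\) be a directed network with \(n\) vertices, \(m\geq2\) arcs, a source \(s\) and a sink \(t\). Parallel arcs are allowed. Player \(i\) has a length function \(l^i\colon A\to\mathbb N=\{0,1,\dots\}\), and \(L\) is one more than the largest length. If there is only one player, we write \(l\). Every arc has a positive integer cost \(c(a)\). A \emph{strategy} is a set \(F\subseteq A\), and it is \emph{feasible} if \(c(F)\leq B\). In particular, feasible strategies have at most \(B\) arcs.

\begin{definition}
A strategy \(F\) \emph{attains} the target \(K^i\) for player \(i\) if every \(s\)-\(t\)-path in \(G-F\) has \(l^i\)-length at least \(K^i\). The decision versions of \One\ and \Two\ ask for a feasible strategy that attains a given target for the single player, respectively given targets for both players.
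\end{definition}

Logarithms are to base two, and arithmetic operations on costs count as single steps. We use three published results.

\begin{itemize}
\item[(R1)] Under ETH there is \(\delta_0>0\) such that \textsc{One-in-Three Sat} with at most \(\nu\) variables and at most \(\nu\) clauses cannot be solved in time \(\Oh(2^{\delta_0\nu})\). This follows from the sparsification lemma of \cite{ipz} and the usual linear reduction from \textsc{3-Sat}.
\item[(R2)] Under ETH, binary constraint satisfaction with \(q\) constraints and domain size \(N\) cannot be solved in time \(g(q)N^{o(q/\log q)}\) for any computable \(g\), cf. \cite{marx}.
\item[(R3)] A simple plane triangulation with \(N\) vertices and nonnegative vertex weights has a simple cycle of length \(\Oh(\sqrt N)\) such that at most two thirds of the weight lies strictly on either side, cf. \cite{miller}.
\end{itemize}

\section{Complexity}\label{sec:complexity}

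All reductions pass through the following problem.

\begin{definition}
An instance of \emph{vector selection} consists of \(w_1,\dots,w_T\in\mathbb N^p\), a demand \(\kappa\in\mathbb N^p\) and a number \(q\leq T\). A solution is a set \(S\) of \(q\) indices with \(\sum_{x\in S}w_x^j\geq\kappa^j\) for \(j=1,\dots,p\).
\end{definition}

This is interdiction against \(p\) players, with unit costs and budget \(q\), on a chain like the intractability instance of \cite{busam}. Link \(x\) of the chain consists of one arc of length zero and \(q+1\) parallel arcs with length vector \(w_x\).

We place \(p\) copies of the chain on top of each other, see Figure~\ref{fig:grid}. Row \(j\) has the vertices \(v_{j,0},u_{j,1},v_{j,1},\dots,u_{j,T},v_{j,T}\). It has an \emph{entry} \((s,v_{j,0})\), the arcs \((u_{j,x},v_{j,x})\), and the arc \((v_{j,T},t)\). In column \(x\), two parallel arcs lead from \(v_{j,x-1}\) to \(u_{j,x}\), the \emph{switch} and the \emph{bypass}. Neighbouring rows are joined by the \emph{rungs} \((u_{j,x},u_{j+1,x})\) and \((v_{j+1,x},v_{j,x})\). The network is planar and acyclic.

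All costs are one. Every arc that is not a switch is present in \(B+1\) parallel copies, so that only the deletion of switches has an effect. Lengths that we do not specify are zero, and \(\kappa^*:=\max_j\kappa^j\). A pair of rows with bypasses and rungs is essentially the selection gadget of \cite{bentert}, who connect such gadgets in a nonplanar way. Here the sums along the rows make all further connections unnecessary.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=Stealth,scale=0.9,dot/.style={circle,fill,inner sep=1.3pt}]
\node[draw,circle,inner sep=2pt] (s) at (-1.3,-2.2) {\(s\)};
\node[draw,circle,inner sep=2pt] (t) at (10.3,-2.2) {\(t\)};
\foreach \j in {1,2,3}{
  \node[dot] (v\j0) at (0,-1.1*\j) {};
  \foreach \x in {1,2,3}{
    \node[dot] (u\j\x) at (3*\x-1,-1.1*\j) {};
    \node[dot] (v\j\x) at (3*\x,-1.1*\j) {};}}
\foreach \j in {1,2,3}{
  \draw[->] (s)--(v\j0); \draw[->] (v\j3)--(t);
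  \foreach \y/\x in {0/1,1/2,2/3}{
    \draw[->,dashed] (v\j\y)--(u\j\x);
    \draw[->] (v\j\y) to[bend left=35] (u\j\x);
    \draw[->] (u\j\x)--(v\j\x);}}
\foreach \j/\i in {1/2,2/3}{\foreach \x in {1,2,3}{
  \draw[->] (u\j\x)--(u\i\x); \draw[->] (v\i\x)--(v\j\x);}}
\end{tikzpicture}
\caption{The grid for \(p=T=3\). Switches are dashed and bypasses are curved.}
\label{fig:grid}
\end{figure}

\begin{lemma}\label{lem:one}
Vector selection reduces in polynomial time to \One\ on planar acyclic networks with unit costs and \(B=pq\). The lengths are polynomial in \(p\), \(T\) and the input numbers. The reduction stays correct if all directions are ignored.
\end{lemma}

\begin{proof}
Put \(\Lambda:=\kappa^*+\sum_{x,j}w_x^j\) and \(M:=2\Lambda+1\). The entry of row \(j\) gets length \(\kappa^*-\kappa^j\), its bypass in column \(x\) gets length \(M+w_x^j\), and every rung gets length \(\Lambda\). The target is \(K:=qM+\kappa^*\).

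Given a solution \(S\), delete all switches in the columns of \(S\). Every \(s\)-\(t\)-path, directed or not, then uses a bypass in each of these columns. If it uses a rung, its length is at least \(qM+\Lambda\geq K\). Otherwise it stays in one row \(j\), and its length is at least
\begin{equation}\label{eq:row}
\kappa^*-\kappa^j+qM+\sum_{x\in S}w_x^j,
\end{equation}
which is at least \(K\).

Conversely, let a feasible strategy attain \(K\), and let \(S_j\) be the set of columns whose switch in row \(j\) is deleted. Row \(j\) contains a path of length at most \(|S_j|M+\Lambda\). Hence \(|S_j|\geq q\), and the budget forces \(|S_j|=q\) for all \(j\). Suppose that \(S_j\neq S_{j+1}\). Then for some \(x\) the two sets have different numbers of elements in \(\{1,\dots,x\}\). Follow the row with the smaller number up to column \(x\), take a rung, and continue in the other row. This path needs at most \(q-1\) bypasses, so its length is at most \((q-1)M+2\Lambda<K\), a contradiction. Thus all \(S_j\) equal one set \(S\). Row \(j\) contains a path of length \eqref{eq:row}, and therefore \(S\) is a solution.
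\end{proof}

A second player can take over the task of keeping the rows synchronized. Zero entries of the vectors then consume no budget.

\begin{lemma}\label{lem:two}
Let \(1\leq\sigma\leq p\). Vector selection with at most \(\sigma\) nonzero entries per vector reduces in polynomial time to \Two\ on planar acyclic networks with unit costs and \(B=\sigma q\). No length exceeds both one and the largest input number.
\end{lemma}

\begin{proof}
In column \(x\), keep the switches of exactly \(\sigma\) rows, including all rows \(j\) with \(w_x^j>0\). For player one, the entry of row \(j\) has length \(\kappa^*-\kappa^j\), its bypass in column \(x\) has length \(w_x^j\), and the rungs have length \(\kappa^*\). For player two, every bypass has length one. The targets are \(K^1:=\kappa^*\) and \(K^2:=q\).

Player two changes rows for free, so that his distance is the number of columns without a surviving switch. A feasible strategy therefore attains \(K^2\) if and only if it consists of all switches in a set \(S\) of \(q\) columns. For player one, paths with a rung are long enough, and the shortest path in row \(j\) has length \(\kappa^*-\kappa^j+\sum_{x\in S}w_x^j\). Hence \(K^1\) is attained if and only if \(S\) is a solution.
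\end{proof}

To obtain hard instances, consider the following \emph{list problem}. We are given \(q\) lists of vectors in \(\{0,\dots,D\}^d\) and a vector \(\tau\). The task is to pick one vector from each list so that their sum equals \(\tau\). Suppose that the vectors in list \(i\) vanish outside a set \(I_i\) of coordinates.

This is a case of vector selection with \(p=2d+q\). Each list gets an indicator coordinate with demand one. Each original coordinate \(\alpha\) is doubled. A vector \(e\) from list \(i\) has the entries \(e^\alpha\) and \(D-e^\alpha\) there if \(\alpha\in I_i\), and two zeros otherwise. The two demands are \(\tau^\alpha\) and \(D\cdot|\{i:\alpha\in I_i\}|-\tau^\alpha\), where a negative value means that there is no solution. The indicators force one vector per list, and the two inequalities then force equality. Every new vector has at most \(2|I_i|+1\) nonzero entries.

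We use two standard encodings as list problems.

\begin{itemize}
\item[(E1)] Take a binary constraint satisfaction instance with domain \(\{1,\dots,N\}\). Introduce a coordinate \((y,e)\) with target \(N\) for each variable \(y\) and each constraint \(e\) containing it. The list of \(y\) has, for each value \(a\), the vector with entry \(a\) in all coordinates \((y,\cdot)\). The list of a constraint \(e\) on \(y,z\) has, for each allowed pair \((a,b)\), the vector with \(N-a\) at \((y,e)\) and \(N-b\) at \((z,e)\).
\item[(E2)] Take a formula as in (R1). Split the variables into \(q\) groups and the clauses into \(d\) groups, as evenly as possible. List \(i\) has one vector for each assignment to the \(i\)-th variable group. Its entry for a clause group is a number in base four, whose digits count the literals that this assignment satisfies in the individual clauses. All digits of the targets are one, and no carries can occur. Such a grouping is used for \(k\)-\textsc{Sum} by \cite{patrascu}.
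\end{itemize}

\begin{theorem}\label{thm:lower1}
Consider \One\ with unit costs and unit lengths, either on simple planar acyclic networks or on simple undirected planar graphs. The problem is W[1]-hard with respect to \(B\). Under ETH, there is \(\varepsilon>0\) such that it cannot be solved in time \(g(B)m^{\varepsilon\sqrt B}\) for any function \(g\).
\end{theorem}

\begin{proof}
In the \(n\)-vertex network of Lemma~\ref{lem:one}, replace each arc \(a\) by a path of \(2nl(a)+2\) unit arcs, and replace \(K\) by \(2nK\). Simple paths had fewer than \(n\) arcs, so the answer does not change. The new network is simple, and its size is polynomial in \(p\), \(T\) and the input numbers.

Finding a clique of size \(k\) is a constraint satisfaction problem with \(k\) variables and \(\binom k2\) constraints. With (E1), we get a polynomial reduction with \(B=\Oh(k^4)\). This proves W[1]-hardness.

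Next, apply (E2) with \(d=q\), where \(q\) is a constant. Then \(B=3q^2\). For large \(\nu\), the network has at most \(2^{C\nu/q}\) arcs and is built within the same time bound, where \(C\) does not depend on \(q\). The assumed algorithm would decide the formula in time \(\Oh(2^{C\nu/q}+2^{\sqrt3C\varepsilon\nu})\). For small \(\varepsilon\) and large \(q\), this contradicts (R1).
\end{proof}

\begin{theorem}\label{thm:lower2}
Under ETH, the decision version of \Two\ on planar acyclic networks with unit costs cannot be solved in time \(g(B)(mL)^{o(B/\log B)}\) for any computable \(g\).
\end{theorem}

\begin{proof}
Take an instance with \(q\) constraints as in (R2). Replace each variable by one copy per occurrence, and join the copies in a path by equality constraints. There are now \(\Oh(q)\) variables and constraints, and each variable occurs in at most three constraints. Encoding (E1) thus gives vectors with at most seven nonzero entries. After adding zero coordinates if \(p<7\), Lemma~\ref{lem:two} yields an equivalent instance with \(B=\Theta(q)\) in which \(m\) and \(L\) are polynomial in \(q\) and \(N\).
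\end{proof}

The last result of this section shows that a square root in the exponent requires a pseudopolynomial dependence on the lengths.

\begin{theorem}\label{thm:lower3}
Under ETH, there is \(\varepsilon>0\) such that \One\ on planar acyclic networks with unit costs and binary encoded lengths cannot be solved in time \(g(B)|I|^{\varepsilon B}\) for any function \(g\), where \(|I|\) is the input size.
\end{theorem}

\begin{proof}
Use (E2) with \(d=1\) and constant \(q\). Replace a number \(e\) in list \(i\) by \(e':=(q+1)^qe+(q+1)^{i-1}\), and replace \(\tau\) by \(\tau':=(q+1)^q\tau+\sum_{i=1}^q(q+1)^{i-1}\). If \(q\) of the new numbers sum to \(\tau'\), then their low digits in base \(q+1\) show that they come from different lists. Let \(D\) be the largest new number. The vectors \((e',D-e')\) with demand \((\tau',qD-\tau')\) form an equivalent instance of vector selection with \(p=2\). Lemma~\ref{lem:one} gives \(B=2q\) and, for large \(\nu\), \(|I|\leq2^{C\nu/q}\). We conclude as in Theorem~\ref{thm:lower1}.
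\end{proof}

\section{Solution method for planar acyclic networks}\label{sec:method}

We now consider one player on a planar acyclic network. The source and the sink need not share a face. We are given a target \(K\) and an integer \(k\) with \(2\leq k\leq m\). Our aim is to find a feasible strategy that attains \(K\), provided that there is one with at most \(k\) arcs. We may assume that \(t\) is reachable from \(s\) and that \(K\leq nL\).

\paragraph{Drawing the network on a cylinder}
Remove all vertices that are not on an \(s\)-\(t\)-path, and let \(s=v_0,v_1,\dots,v_h=t\) be a topological order. The network can be drawn without crossings on the cylinder \((\mathbb R/\mathbb Z)\times[0,h]\), with \(v_i\) at height \(i\) and all arcs strictly ascending. Such drawings are known, cf. \cite{hashemi}, and we recall the construction.

Every prefix and every suffix of the order induces a connected subgraph. In a plane embedding, contracting a prefix therefore puts the arcs leaving it into a cyclic order. If we contract both \(\{v_0,\dots,v_{i-1}\}\) and \(\{v_{i+1},\dots,v_h\}\), three vertices remain. The third of them lies in a single face of the arcs entering \(v_i\), so these arcs form an interval of the cyclic order. The next cyclic order arises by replacing this interval with the arcs leaving \(v_i\). The drawing can thus be built height by height in polynomial time.

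Subdivide every arc at all integer heights. The first piece keeps the length, the other pieces get length zero, and all pieces keep the cost. Then give each arc \(a\) a parallel twin of length \(l(a)+K\) and cost \(B+1\). Neither step changes the problem. From now on, \(G\), \(n\) and \(m\) refer to the new network, whose size is polynomial in the old one. Every vertex stays reachable from \(s\) under every feasible strategy, at distance at most \(\Pi:=h(L+K)\).

To break ties, number the arcs \(a_1,\dots,a_m\) and put \(\tl(a_i):=l(a_i)+2^{-i}\). Different arc sets have different \(\tl\)-lengths, and \(\tl\)-shortest paths are \(l\)-shortest.

For integers \(a<b\), the \emph{slab} \([a,b]\) is the subgraph between the heights \(a\) and \(b\). A path from height \(a\) to height \(b\) \emph{spans} the slab. We unroll the cylinder to the strip \(\mathbb R\times[0,h]\). By twisting the cylinder, we may assume that one arc between any two consecutive heights has both ends at the same horizontal position. Then the ends of every lifted arc are at horizontal distance at most one.

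We view a lifted spanning path as a function \(P\colon[a,b]\to\mathbb R\). Arcs do not cross, so the pointwise maximum \(P\vee Q\) and minimum \(P\wedge Q\) of two lifted spanning paths are again such paths. Together they use the same arcs as \(P\) and \(Q\), which gives the familiar uncrossing identity
\begin{equation}\label{eq:modular}
\tl(P\vee Q)+\tl(P\wedge Q)=\tl(P)+\tl(Q).
\end{equation}

\begin{definition}
Let \(H\) be a subgraph of a slab. An \emph{\(r\)-system} in \(H\) is a sequence \((P_j)_{j\in\mathbb Z}\) of lifts of spanning paths of \(H\) such that \(P_j<P_{j+1}\) pointwise and \(P_{j+r}=P_j+1\) for all \(j\). Its length is \(\sum_{j=1}^r\tl(P_j)\).
\end{definition}

An \(r\)-system is just the left-to-right list of all lifts of \(r\) vertex-disjoint spanning paths. If the ends of \(P_0\), and possibly of further members, are prescribed, then there is at most one shortest \(r\)-system.

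\paragraph{Canonical paths}
The following family of paths does not depend on the strategy.

\begin{definition}
Let \(H\) be a subgraph of a slab and let \(d\geq1\). To \emph{trim} \(H\) with parameter \(d\), prescribe both ends of \(P_{id}\) for \(i=-10,\dots,9\), compute the shortest \(20d\)-system \((P_j)\) in \(H\) with these ends, if there is one, and keep only the arcs of \(H\) that have a lift weakly between \(P_{-7d}\) and \(P_{7d}\).

A path is \emph{canonical} if it is a single vertex, or if it is the \(\tl\)-shortest path between its ends in a graph obtained from a slab by at most \(\log k+2\) trimmings with parameters \(d\leq2k\). The set of canonical paths is denoted by \(\mathcal C\).
\end{definition}

\begin{lemma}\label{lem:list}
The set \(\mathcal C\) has size \(m^{\Oh(\log k)}\) and can be computed in time \(m^{\Oh(\log k)}\).
\end{lemma}

\begin{proof}
Up to a common integer translation, all paths of one period lie within horizontal distance \(h+2\) of the origin. Hence a trimming has only polynomially many choices, and it remains to carry it out in polynomial time.

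For each index \(j\) in one period and each pair of consecutive heights, introduce a variable for the lifted arc used by \(P_j\). Its polynomially many values are ordered from left to right, and the positions of tail and head are nondecreasing in this order. Apart from the prescribed ends, there are two kinds of constraints. Consecutive arcs of a path must meet, and each path must stay strictly left of the next. Both consist of inequalities \(\varphi(z)\leq\psi(z')\) or \(\varphi(z)<\psi(z')\) with nondecreasing \(\varphi\) and \(\psi\). In terms of the Boolean variables ``\(z\) is at least \(e\)'', all constraints become implications or fix variables, and the length becomes a linear function. This is a minimum weight closure problem, which is solved by one minimum cut computation, cf. \cite{picard}.
\end{proof}

For the analysis, fix a feasible strategy \(F\) with \(|F|\leq k\). A \emph{geodesic} is a path that is \(\tl\)-shortest between its ends in \(G-F\).

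A single shortest path of \(G\) may be drawn far away from a geodesic by an arc of \(F\). The next lemma shows that this cannot happen to a large system of disjoint paths, even if only a few of its ends are known. Two linkages in a ring are also compared by \cite{cygan}, for a different purpose and without lengths.

\begin{lemma}\label{lem:interlace}
Let \(H\) be a subgraph of a slab that contains at most \(\mu\) arcs of \(F\). Let \((R_j)\) be an \(r\)-system of geodesics in \(H\), and let \(d\) divide \(r\). Let \((P_j)\) be the shortest \(r\)-system in \(H\) such that \(P_j\) and \(R_j\) have the same ends whenever \(d\) divides \(j\). Then
\[
R_{j-d-\mu}\leq P_j\leq R_{j+d+\mu}\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove the left inequality. Say that \(f\in F\) \emph{blocks} an integer \(\beta\) if, for some \(j\), a lift of \(f\) lies on \(P_j\) and between \(R_{j-\beta-1}\) and \(R_{j-\beta}\). A lift of \(f\) lies on at most one \(P_j\) and on no geodesic. By periodicity, \(f\) blocks at most one integer. Choose an unblocked \(\beta\in\{d,\dots,d+\mu\}\) and put \(S_j:=R_{j-\beta}\).

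At the bottom and the top of the slab, we have \(S_j\leq P_j\). Indeed, if \(j'\) is the largest multiple of \(d\) with \(j'\leq j\), then \(S_j\leq R_{j'}=P_{j'}\leq P_j\) at these two heights. Define
\[
P'_j:=(P_j\vee S_j)\wedge P_{j+1},\qquad S'_j:=(S_{j-1}\vee P_j)\wedge S_j .
\]
Then \(P'_j\) has the same ends as \(P_j\), and \(S'_j\) has the same ends as \(S_j\). All arguments in the definition of \(P'_j\) increase strictly with \(j\), so \((P'_j)\) is an \(r\)-system in \(H\) with the prescribed ends.

Each arc of \(S'_j\) belongs to \(S_{j-1}\) or \(S_j\), or it is an arc of \(P_j\) between these two paths. Since \(\beta\) is unblocked, \(S'_j\) avoids \(F\). As \(S_j\) is a geodesic, we get \(\tl(S'_j)\geq\tl(S_j)\). By \eqref{eq:modular},
\begin{align*}
\tl(P'_j)&=\tl(P_j\vee S_j)+\tl(P_{j+1})-\tl(S_j\vee P_{j+1}),\\
\tl(S'_j)&=\tl(S_{j-1}\vee P_j)+\tl(S_j)-\tl(P_j\vee S_j).
\end{align*}
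When we sum both equations over one period, all terms with a maximum cancel, and we obtain
\[
\sum_{j=1}^r\tl(P'_j)+\sum_{j=1}^r\tl(S'_j)=\sum_{j=1}^r\tl(P_j)+\sum_{j=1}^r\tl(S_j).
\]
Hence \((P'_j)\) is no longer than \((P_j)\), and uniqueness gives \(P'_j=P_j\) for all \(j\). If \(S_j>P_j\) held at some height, then \(P'_j>P_j\) would hold there too. Therefore \(P_j\geq S_j\geq R_{j-d-\mu}\).
\end{proof}

\begin{lemma}\label{lem:slab}
Let a slab contain exactly \(\mu\) arcs of \(F\). Among any vertex-disjoint geodesics that span the slab, at most \(72\mu\) are not canonical.
\end{lemma}

\begin{proof}
If \(\mu=0\), every such geodesic is a shortest path of the slab. So let \(\mu\geq1\). We may assume that the number \(N\) of geodesics is at least \(40\mu\). Let \((R_j)\) be their \(N\)-system. Call an index \(j\) \emph{light} if, for all integers \(1\leq\rho\leq N/2\), at most \(\rho/18\) lifts of arcs of \(F\) lie between \(R_{j-\rho}\) and \(R_{j+\rho}\).

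We first count the indices modulo \(N\) that are not light. The geodesics divide the slab into \(N\) cyclically ordered gaps. If \(j\) is not light, the gap between \(R_j\) and \(R_{j+1}\) lies in an interval of \(2\rho\) gaps with more than \(\rho/18\) arcs of \(F\). Take a minimal subfamily of these intervals with the same union. It covers every gap at most twice, because one of any three intervals through a gap is covered by the other two. Hence the union has at most \(36\cdot2\mu\) gaps, and at most \(72\mu\) indices are not light.

Now let \(j\) be light, without loss of generality \(j=0\). Let \(D\) be the power of two with \(\mu\leq D<2\mu\). For \(d=D,D/2,\dots,1,1/2\) we construct a graph \(H_d\) that contains
\begin{itemize}
\item[(i)] the paths \(R_i\) with \(-10d\leq i<10d\), and
\item[(ii)] at most \(d\) arcs of \(F\).
\end{itemize}
The slab itself serves as \(H_D\). Suppose that \(H_d\) is given and \(d\geq1\). As \(20d\leq N\), the paths in (i) form one period of a \(20d\)-system. Trim \(H_d\) with parameter \(d\), prescribing the ends of the paths \(R_{id}\), and call the result \(H_{d/2}\). Lemma~\ref{lem:interlace}, with \(d\) in place of \(\mu\), gives
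\[
R_{-9d}\leq P_{-7d}\leq R_{-5d}\qquad\text{and}\qquad R_{5d}\leq P_{7d}\leq R_{9d}.
\]
The inner bounds imply (i) for \(H_{d/2}\). By the outer bounds and lightness, \(H_{d/2}\) contains at most \(9d/18\) arcs of \(F\), which is (ii).

The graph \(H_{1/2}\) contains \(R_0\) and no arc of \(F\). Thus \(R_0\) is the shortest path between its ends in \(H_{1/2}\). We used \(\log D+1\leq\log k+2\) trimmings, so \(R_0\) is canonical.
\end{proof}

Put \(\delta:=\lceil\log(2k+1)\rceil+1\). We call a geodesic \emph{complex} if it is not a concatenation of at most \(2\delta+2\) canonical paths.

\begin{theorem}\label{thm:restoration}
For every strategy \(F\) with at most \(k\) arcs, there are at most \(72k\delta=\Oh(k\log k)\) pairwise vertex-disjoint complex geodesics.
\end{theorem}

\begin{proof}
The heights of the ends of the arcs in \(F\) cut \([0,h]\) into at most \(2k+1\) elementary intervals. Build a balanced binary tree with at most \(\delta\) levels on these intervals, and call the slabs of its nodes \emph{dyadic}. Every arc of \(F\) lies in at most \(\delta\) dyadic slabs.

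The height range of a geodesic splits into at most \(2\delta\) dyadic slabs and at most two proper subintervals of elementary intervals. An elementary interval with an arc of \(F\) has length one. The proper subintervals therefore contain no arc of \(F\), and the corresponding subpaths are canonical. Consequently, every complex geodesic has a subpath that spans a dyadic slab and is not canonical. Summing the bound of Lemma~\ref{lem:slab} over all dyadic slabs proves the claim.
\end{proof}

\paragraph{Separators}
Let \(\Tree\) be the \(\tl\)-shortest path tree of \(G-F\) rooted at \(s\). It contains every vertex, and its directed paths are geodesics. Let \(X_F\) be the set of ends of arcs in \(F\).

We choose a set \(W\) of \emph{waypoints}, starting from \(W=\emptyset\). As long as some complex directed path of \(\Tree\) avoids \(W\), take one whose first vertex is deepest in \(\Tree\), and add this vertex to \(W\). The chosen paths are vertex-disjoint. Indeed, if a later path met an earlier one, it would pass through the first vertex of the earlier path. By Theorem~\ref{thm:restoration}, the process stops after at most \(72k\delta\) steps. Finally, add \(s\) and \(X_F\) to \(W\), so that \(|W|=\Oh(k\log k)\).

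The \emph{spoke} of a vertex \(v\) is the path in \(\Tree\) from the nearest ancestor of \(v\) in \(W\), possibly \(v\) itself, to \(v\). After its first vertex, a spoke avoids \(W\). Its vertex set is therefore the union of at most \(2\delta+3\) canonical paths contained in \(\Tree\).

The next lemma is a variant of the Voronoi separators of \cite{marxpil}. Components are taken without regard to directions.

\begin{lemma}\label{lem:separator}
For every \(X\subseteq W\) there are \(\Oh(\sqrt{|W|})\) spokes such that, after their vertices are removed from \(G\), every component contains at most \(\frac23|X|\) vertices of \(X\).
\end{lemma}

\begin{proof}
If \(|W|\leq2\), take the spokes of the waypoints. Otherwise, extend the simple undirected graph underlying \(G\) to a plane triangulation \(G^\Delta\). The spokes form a spanning forest with one tree for each waypoint. Contracting these trees yields a connected plane multigraph on \(W\) whose faces have length at most three.

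As long as there is a face of length at most two, delete one of its edges. This edge borders two different faces, since the multigraph is connected and has at least three vertices. The merged face has length at most three, and connectivity is preserved. We end with a multigraph \(M\) whose faces all have length three. By Euler's formula, \(M\) has \(\Oh(|W|)\) edges.

The second barycentric subdivision of \(M\) is a simple triangulation with \(\Oh(|W|)\) vertices. By (R3), it has a cycle \(C\) of length \(\Oh(\sqrt{|W|})\) with at most \(\frac23|X|\) vertices of \(X\) strictly on either side. For each edge of \(C\), mark a face of \(M\) whose closure contains it. Let \(M_0\) be the subgraph of \(M\) formed by the boundaries of the marked faces. It has \(\Oh(\sqrt{|W|})\) edges, and \(C\) lies in the union of \(M_0\) and the marked faces.

Regard the edges of \(M_0\) as edges of \(G^\Delta\), and choose the spokes of their ends. Let \(Z\) be the subgraph of \(G^\Delta\) formed by these edges and spokes. Two waypoints in the same component of \(G-V(Z)\) lie in the same face of \(Z\). To pass from \(Z\) to \(M_0\), we complete each tree of the forest that \(Z\) meets, which only attaches pendant trees, and then contract it. Neither operation splits a face. The two waypoints belong to other trees, because \(Z\) contains the root of every tree that it meets. Hence they lie in the same face of \(M_0\). This face contains vertices of \(M\), so it is not a marked face and is disjoint from \(C\). Both waypoints are therefore on the same side of \(C\).
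\end{proof}

It follows that each of these separators is the union of at most
\[
\lambda=\Oh\bigl(\sqrt{k\log k}\cdot\log k\bigr)
\]
canonical paths contained in \(\Tree\), where \(\lambda\) depends only on \(k\).

\paragraph{The algorithm}
We use the usual formulation by vertex labels, as in \cite{kolman}. A \emph{potential} is a map \(\pi\colon V\to\{0,\dots,\Pi\}\). It \emph{violates} an arc \((u,v)\) if \(\pi(v)>\pi(u)+l(u,v)\). If \(\pi(s)=0\) and \(\pi(t)\geq K\), then the violated arcs form a strategy that attains \(K\).

The procedure \(\textsc{Extend}(U,\pi,i)\) receives a vertex set \(U\), values \(\pi\) on the neighbours of \(U\) outside \(U\), and an integer \(i\geq0\). It either fails or returns values on \(U\). The \emph{price} of its answer is the total cost of the violated arcs with an end in \(U\).

\begin{itemize}
\item If \(i=0\), look for values on \(U\) with price zero. This is a system of difference constraints and is solved by the Bellman--Ford algorithm. Fail if there is no solution.
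\item If \(i>0\), try every collection of at most \(\lambda\) canonical paths, each with a start value in \(\{0,\dots,\Pi\}\). Give each vertex of \(U\) on such a path the start value plus the \(l\)-length of the path up to this vertex. Discard the collection if these values disagree or exceed \(\Pi\). Otherwise, remove the labelled vertices from \(G[U]\) and call \textsc{Extend} with parameter \(i-1\) on every remaining component. Among the collections for which no call fails, return a combined answer of least price. Fail if there is none.
\end{itemize}

The main routine sets \(\pi(s)=0\), tries all values \(\pi(t)\in\{K,\dots,\Pi\}\), and calls \(\textsc{Extend}(V\setminus\{s,t\},\pi,i_0)\) with \(i_0:=\lfloor\log_{3/2}(2k)\rfloor+1\). If the arcs violated by one of the resulting potentials cost at most \(B\), it outputs these arcs.

\begin{theorem}\label{thm:correct}
Every output of the algorithm is a feasible strategy that attains \(K\). If some feasible strategy with at most \(k\) arcs attains \(K\), then the algorithm produces an output.
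\end{theorem}

\begin{proof}
The first statement holds by construction. For the second, let \(F\) be such a strategy, and let \(\pi^*(v)\) be the \(l\)-distance from \(s\) to \(v\) in \(G-F\). Then \(\pi^*\) is a potential with \(\pi^*(t)\geq K\), and it violates only arcs of \(F\). Along every arc of \(\Tree\), it increases by exactly the length of the arc.

We prove the following claim by induction on \(i\). If \(\pi\) agrees with \(\pi^*\) on the neighbours of \(U\) and \(|U\cap X_F|<(3/2)^i\), then \(\textsc{Extend}(U,\pi,i)\) returns an answer whose price is at most that of \(\pi^*\) on \(U\).

For \(i=0\), no arc of \(F\) has an end in \(U\), so \(\pi^*\) has price zero and the call succeeds. For \(i>0\), apply Lemma~\ref{lem:separator} to \(X=U\cap X_F\). The separator is a union of at most \(\lambda\) canonical paths in \(\Tree\). One iteration tries these paths with their \(\pi^*\)-values as start values, and thereby labels all their vertices in \(U\) according to \(\pi^*\). Each remaining component contains fewer than \((3/2)^{i-1}\) vertices of \(X_F\), so the induction hypothesis applies to it. An arc with an end in \(U\) either has an end in exactly one of these components, or both of its ends carry their \(\pi^*\)-values. Adding up the costs proves the claim.

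Since \(|X_F|\leq2k<(3/2)^{i_0}\), the iteration with \(\pi(t)=\pi^*(t)\) yields a potential whose violated arcs cost at most \(c(F)\leq B\).
\end{proof}

\begin{theorem}\label{thm:time}
The algorithm runs in time \((mL)^{\Oh(\sqrt k\log^4k)}\). In particular, for \(B\geq2\), an optimal strategy for \One\ on a planar acyclic network with nonnegative integer lengths below \(L\) and positive integer costs can be computed in time \((mL)^{\Oh(\sqrt B\log^4B)}\).
\end{theorem}

\begin{proof}
A call tries at most \(\Phi:=(|\mathcal C|(\Pi+1)+1)^\lambda\) collections, and each of them causes at most \(n\) recursive calls. The total time is thus \((n\Phi)^{i_0}(mL)^{\Oh(1)}\), in addition to the time for computing \(\mathcal C\). We have \(|\mathcal C|=m^{\Oh(\log k)}\) by Lemma~\ref{lem:list}, and further \(\Pi=(mL)^{\Oh(1)}\), \(\lambda=\Oh(\sqrt k\log^{3/2}k)\) and \(i_0=\Oh(\log k)\). This gives the first bound. For the second, take \(k=\min\{B,m\}\) and perform a binary search over \(K\).
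\end{proof}

\section{Conclusion}\label{sec:conclusion}

On planar acyclic networks, and under ETH, the best exponent of a pseudopolynomial interdiction algorithm is \(\sqrt B\) for one player and \(B\) for two players, in both cases up to polylogarithmic factors. The gap is caused by the requirement that both players be handled within one budget. If a pair of targets is attainable with budget \(B\), then running our algorithm once for each player and uniting the two strategies attains it with budget \(2B\), within the time bound of Theorem~\ref{thm:time}. For undirected planar graphs, we showed that the most vital edges problem is W[1]-hard with respect to the number of deleted edges.

It remains open whether the square root bound extends to undirected planar graphs and to planar networks with directed cycles. The separator lemma and the recursion do not use acyclicity, so an analogue of Theorem~\ref{thm:restoration} would suffice. It would also be interesting to remove the logarithmic factors from the exponents, and to settle the vertex version of Kolman's question.

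\end{document}
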